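\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
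\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[A Cutoff in the Filter Length of GMM for mmfOU]{A Sharp Cutoff in the Filter Length for GMM Estimation of Multi-Mixed Fractional Ornstein--Uhlenbeck Processes with Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long the filters of the generalized method of moments (GMM) must be for efficient estimation of a multi-mixed fractional Ornstein--Uhlenbeck process with a large number $n$ of components. The step is fixed and the sample size tends to infinity first. The Hurst indices $H_k$ are distinct and lie in a fixed compact subset of $(0,1)$, and the largest one carries at least the fraction $\e^{-\sqrt n}$ of the total squared volatility. The best efficiency available from filters of length $L+1$, in the least favourable direction, passes from $0$ to $1$ at
\[
\log L=\sum_{k=1}^n\frac{8}{1+4(H_*-H_k)}+O\big(n^{2/3}\log^{1/3}n\big),
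\]
where $H_*=\max(\frac12,H_1,\ldots,H_n)$. For $2n+1\le L\le \e^n$ it is at most $(C\log L/n)^{4n}$, which is sharp up to the value of $C$ when $L\ge n^{20}$. The same holds, with a wider $o(n)$ window, for the Hurst index and the volatility of each single component with $|2H_j-1|\ge \e^{-\sqrt n}$.
\end{abstract}

\maketitle

\section{Introduction and Preliminaries}\label{sect:introduction}

The equation of Langevin \cite{Langevin} describes a particle slowed by friction and driven by random impacts. For Brownian impacts its stationary solution is the process of Uhlenbeck and Ornstein \cite{UO}, and Cheridito, Kawaguchi and Maejima \cite{CKM} solved it for a fractional Brownian motion (fBm). Maleki Almani and Sottinen \cite{AS23} then allowed a superposition of independent fBms. With $n$ components their equation is
\[
\d U_t=-\lambda U_t\,\d t+\d\Big(\sum_{k=1}^n\sigma_kB^{H_k}_t\Big),
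\]
and its stationary solution is the multi-mixed fractional Ornstein--Uhlenbeck (mmfOU) process.

In \cite{AS24} the same authors estimate
\[
\theta=(\lambda;H_1,\ldots,H_n;\sigma_1,\ldots,\sigma_n)'
\]
from $U_0,U_\alpha,\ldots,U_{N\alpha}$ by the generalized method of moments (GMM) of Hansen \cite{Hansen}, in the form due to Barboza and Viens \cite{BV}. The moments are the variances of the data after filters of length $L+1$, where $L\ge 2n+1$, and their simulation uses $L=2n+1$. The rate stated in \cite{AS24} is the parametric rate $\sqrt N$, so the room for improvement lies in the limiting covariance. We ask how close the best filters and the best weight matrix can bring it to the Cram\'er--Rao bound.

For a fixed Gaussian model, the information in finitely many sample autocovariances was studied by Porat and Friedlander \cite{PF} and by Kakizawa and Taniguchi \cite{KT}. Efficient likelihood estimation of fractional Gaussian sequences is treated in \cite{Dahlhaus,TYZ}. For mixtures, Chong, Delerue and Mies \cite{CDM} found optimal high-frequency rates with one fractional and one Brownian part. Al-Harby and Mliki \cite{AM} proved that likelihood estimation is efficient for a fixed number of equally weighted fBms with indices above $1/2$, and that the information degenerates when two indices merge. In Gaussian latent-variable models with a weak signal, a few optimally weighted moments are almost efficient \cite{BBE}. We know of no earlier bound on how the filter length needed for efficiency grows with $n$.

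Throughout, $\lambda,\alpha>0$ and $[H_{\inf},H_{\sup}]\subset(0,1)$ are fixed, although $\lambda$ is unknown to the statistician. We assume that
\begin{equation}\label{eq:A}
H_{\inf}\le H_1<\cdots<H_n\le H_{\sup},\qquad \sigma_k>0,\qquad
\sigma_n^2\ge \e^{-\sqrt n}\sum_{k=1}^n\sigma_k^2 .
\end{equation}
No lower bound on the gaps between the indices is required. Put $H_*=\max(H_n,\frac12)$ and
\begin{equation}\label{eq:tau}
\tau=\sum_{k=1}^n\frac{8}{1+4(H_*-H_k)}\in\Big[\frac{8n}{5},\,8n\Big].
\end{equation}
Under \eqref{eq:A} and for large $n$, we prove two facts about the best GMM efficiency in the least favourable direction.
\begin{itemize}
\item It is at most $(C\log L/n)^{4n}$ for $2n+1\le L\le\e^n$, and at least $(c\log L/n)^{4n}$ for $n^{20}\le L\le\e^n$ (Theorem \ref{thm:short}).
\item It passes from almost $0$ to almost $1$ at $L=\e^{\tau+o(n)}$ (Theorem \ref{thm:cutoff}).
\end{itemize}
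Both facts also hold for each single $H_j$ and $\sigma_j$, provided that $|2H_j-1|\ge\e^{-\sqrt n}$. So with $L=2n+1$ the limiting variance of each such parameter exceeds the Cram\'er--Rao bound by a factor of at least $n^{(4-o(1))n}$, and only exponentially long filters remove the loss.

The reason is that, in the logarithm of the lag, a perturbation of the autocovariance is essentially a sum of $2n$ decaying exponentials. Such a sum can stay negligible until time $\tau$, but not much longer. The description of these sums by Blaschke products is classical, see \cite{BE}. Erd\'elyi \cite[Theorem 3.1]{Erdelyi} proved an infinite--finite range inequality which would give the range $18n$ here. When all exponents coincide, $\tau$ is the range known from weighted polynomial approximation, cf.\ \cite{MS}. Our task is to find the exact range for arbitrary indices, and to carry it over to a sampled process with unknown drift.

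Section \ref{sect:efficiency} defines the efficiency. Section \ref{sect:sums} contains two lemmas on exponential sums, and Section \ref{sect:information} uses them to describe the Fisher information. Sections \ref{sect:short} and \ref{sect:cutoff} prove the main theorems, and Section \ref{sect:example} gives an example.

\section{Efficiency of Generalized Method of Moments Estimation}\label{sect:efficiency}

By \cite{AS23} (see also \cite[(9), (18), (19)]{AS24}), the spectral density and the autocovariance of $U$ are
\begin{align*}
f_\theta(x)&=\sum_{k=1}^n\sigma_k^2\,\frac{\sin(\pi H_k)\Gamma(2H_k+1)}{2\pi}\,\frac{|x|^{1-2H_k}}{x^2+\lambda^2},\\
\rho(t)&=\sum_{k=1}^n\sigma_k^2\,\Gamma(2H_k+1)R_{H_k}(|t|),
\end{align*}
where $R_H(0)=\frac12\lambda^{-2H}$ and, after expanding the integral in \cite[(9)]{AS24},
\begin{equation}\label{eq:R}
R_H(t)=\frac12\Big\{\lambda^{-2H}\cosh(\lambda t)-\sum_{j\ge0}\frac{\lambda^{2j}t^{2H+2j}}{\Gamma(2H+2j+1)}\Big\},\qquad t>0 .
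\end{equation}
These are entire functions of $H$. The sampled process has the spectral density $F(x)=\alpha^{-1}\sum_{j\in\Z}f_\theta((x+2\pi j)/\alpha)$. Integrals and norms in the frequency $x$ are taken over $[-\pi,\pi]$.

For a filter $(a_0,\ldots,a_L)$, the variance of $\sum_qa_qU_{t-q\alpha}$ is $\int PF$ with $P(x)=|\sum_qa_q\e^{\ii qx}|^2$. Let $\cP_L$ be the space of real cosine polynomials $P$ of degree at most $L$ with $PF\in L^2$. The last condition is the one used for asymptotic normality in \cite{BV,AS24}.

Take any number of filters with $P_i\in\cP_L$, and let $V(\theta)$ be the vector of their variances. By Parseval's identity, the limiting covariance of the sample variances is $\Lambda_{ij}=4\pi\int P_iP_jF^2$. We call
\[
\Sigma=D\Lambda D',\qquad\text{where } D\,\nabla V=\mathrm{Id},
\]
a \emph{GMM covariance of span $L$}. The limiting covariance in \cite{BV,AS24}, with weight matrix $A$, is the case $D=(\nabla V'A\nabla V)^{-1}\nabla V'A$. All our results concern these matrices. They are local in $\theta$, and they do not use or assert global identifiability.

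For a direction $v\in\R^{2n+1}$ write $r=\p_v\rho$ and $S=\p_vF$, and set
\[
\|v\|=\|S/F\|_2,\qquad
\|v\|_L=\sup\Big\{\int PS:\ P\in\cP_L,\ \|PF\|_2\le1\Big\}.
\]
Then $\|v\|_L$ is the norm of the orthogonal projection of $S/F$ on $F\cP_L$. It is nondecreasing in $L$ and at most $\|v\|$. The form $\|v\|^2/(4\pi)$ is the Fisher information per observation, given by Whittle's formula. It is positive definite by Remark \ref{rem:definite} below. For $\ell\in\R^{2n+1}\setminus\{0\}$ put
\[
\cV(\ell)=4\pi\sup_{\|v\|\le1}(\ell'v)^2,\qquad
\cV_L(\ell)=4\pi\sup_{\|v\|_L\le1}(\ell'v)^2\in(0,\infty].
\]
Thus $\cV(\ell)$ is the Cram\'er--Rao bound for $\ell'\theta$. The next lemma is the usual optimality argument for GMM \cite{Hansen}.

\begin{lmm}\label{lmm:gmm}
Every GMM covariance of span $L$ satisfies $\ell'\Sigma\ell\ge\cV_L(\ell)$.
\end{lmm}
\begin{proof}
Let $P=\sum_i(\ell'D)_iP_i$. Then $\ell'\Sigma\ell=4\pi\|PF\|_2^2$, and $|\ell'v|=|\int PS|\le\|PF\|_2\|v\|_L$ for all $v$.
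\end{proof}

\begin{dfn}
The efficiency of span $L$ for $\ell'\theta$ is $\eff_L(\ell)=\cV(\ell)/\cV_L(\ell)$. The efficiency in the least favourable direction is
\[
\eff_L=\inf_{\ell\ne0}\eff_L(\ell)=\min_{v\ne0}\frac{\|v\|_L^2}{\|v\|^2}.
\]
We say that $\ell\ne0$ \emph{belongs to component $j$} if $\ell'\theta$ is a linear combination of $H_j$ and $\sigma_j$.
\end{dfn}

\begin{rem}\label{rem:attained}
The finite differences of orders $1,\ldots,L$ have $P_i=(2-2\cos x)^i$. These span $\cP_L^\circ=\{P\in\cP_L:P(0)=0\}$. For them and $A=\Lambda^{-1}$, the quantity $4\pi\,v'\Sigma^{-1}v$ is the squared norm of the projection of $S/F$ on $F\cP_L^\circ$. Our lower bounds on the efficiency use only polynomials from $\cP_L^\circ$, so they hold for this particular GMM covariance.
\end{rem}

From now on \eqref{eq:A} holds and $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $\lambda,\alpha,H_{\inf},H_{\sup}$. We write $E_n$ for a factor of the form
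\[
E_n=\exp\big(C\sqrt{n\log n}\big).
\]
All of these may change from line to line. Rescaling time and amplitude reparametrizes $\lambda$ and each pair $(H_k,\sigma_k)$ separately. So we may assume that $\alpha=1$, $\sum_k\sigma_k^2=1$ and $\sigma_n^2\ge c\,\e^{-\sqrt n}$. Put
\[
\kappa=2H_*-\tfrac32\in\big[-\tfrac12,\tfrac12\big),\qquad
\mu_k=\tfrac12+2(H_*-H_k)\in\big[\tfrac12,\tfrac52\big),
\]
so that $\tau=\sum_k4/\mu_k$. For $0<|x|\le\pi$ we have
\begin{equation}\label{eq:F}
E_n^{-1}|x|^{-\kappa-1/2}\le F(x)\le C|x|^{-\kappa-1/2},\qquad |F'(x)|\le C|x|^{-\kappa-3/2}.
\end{equation}
For the lower bound, keep the term $j=0$ of the $n$th component if $H_n\ge\frac12$, and the term $j=1$ otherwise.

Let $\cL=\lambda^2-\d^2/\d t^2$. By \eqref{eq:R}, $\cL R_H=t^{2H-2}/(2\Gamma(2H-1))$. Hence, for $t>0$,
\begin{equation}\label{eq:ode}
\cL\rho=\gamma:=\sum_k\sigma_k^2H_k(2H_k-1)t^{2H_k-2},\qquad
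\cL r=p-2\lambda v_\lambda\rho,
\end{equation}
where $p=\p_v\gamma$ and $v_\lambda$ is the $\lambda$-coordinate of $v$. The functions $\rho$ and $r$ are Fourier transforms of integrable functions, so they tend to $0$. By \eqref{eq:ode}, each of their derivatives is bounded on $[1,\infty)$.

If $z$ and $\cL z$ are bounded on $[1,\infty)$, then for some constant $c_z$
\[
z(t)=c_z\e^{-\lambda t}+\frac1{2\lambda}\int_1^\infty\e^{-\lambda|t-t'|}\cL z(t')\,\d t'.
\]
Let $b\ge4$ and $|b_i|\le b$. Since $(t'/t)^{b_i}\le(1+|t-t'|)^b$ for $t,t'\ge1$, we get on $[1,\infty)$
\begin{equation}\label{eq:transfer}
|\cL z|\le\sum_iA_it^{b_i}\quad\Longrightarrow\quad
|z|\le\e^{Cb\log b}\Big(|z(1)|\e^{-\lambda t}+\sum_iA_it^{b_i}\Big).
\end{equation}
In particular
\begin{equation}\label{eq:rho2}
|\rho''(t)|\le Ct^{2H_*-4}=Ct^{\kappa-5/2},\qquad t\ge1,
\end{equation}
and $r''(t)=O(t^{-2-\epsilon})$ for some $\epsilon>0$.

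For integers $t\ge1$ define
\begin{gather*}
d_t=r(t+1)-2r(t)+r(t-1),\\
\Phi_t(x)=\sum_{j\in\Z}(t-|j|)_+\e^{\ii jx}=\frac{\sin^2(tx/2)}{\sin^2(x/2)}.
\end{gather*}
For $t\ge2$, the number $d_t=\int_{-1}^1(1-|a|)r''(t+a)\,\d a$ is an average of $r''$.

\begin{lmm}\label{lmm:lags}
For every direction $v$ the following hold.
\begin{itemize}
\item[(i)] $2\pi S=\sum_{t\ge1}d_t\Phi_t$ in $L^1$, and $\|\Phi_t/F\|_2\le E_nt^{1-\kappa}$.
\item[(ii)] $\displaystyle\|v\|_L\le E_n\Big(\sum_{t=1}^{L-1}|d_t|t^{1-\kappa}+|r(L)-r(L-1)|L^{1-\kappa}+|r(L)|L^{-\kappa}\Big)$.
\item[(iii)] Let $w\ge1$ and $t_0\ge 2w-1$ be integers with $t_0+2w\le L$. Define the probability weights $\pi_j$, $|j|\le 2w-2$, by $\sum_j\pi_j\e^{\ii jx}=w^{-4}\Phi_w(x)^2$. Then
\[
\Big|\sum_j\pi_jd_{t_0+j}\Big|\le Cw^{\kappa-2}\|v\|_L.
\]
\end{itemize}
\end{lmm}
\begin{proof}
The bound in (i) follows from \eqref{eq:F} and $\Phi_t(x)\le C\min(t^2,x^{-2})$. Summation by parts gives, for integers $|j|\le L$,
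\[
r(j)=r(L)+\big(r(L-1)-r(L)\big)(L-|j|)+\sum_{t=1}^{L-1}d_t(t-|j|)_+ .
\]
As $r\to0$ and $\sum_t t|d_t|<\infty$, letting $L\to\infty$ proves (i). For fixed $L$, the identity says that $2\pi S$ has the same Fourier coefficients up to order $L$ as
\[
r(L)\frac{\Phi_{2L}-\Phi_L}{L}+\big(r(L-1)-r(L)\big)\Phi_L+\sum_{t=1}^{L-1}d_t\Phi_t .
\]
Now (ii) follows from the Cauchy--Schwarz inequality.

The sum in (iii) equals $\int PS$ for
\[
P(x)=(2\cos x-2)\cos(t_0x)\,w^{-4}\Phi_w(x)^2\in\cP_L^\circ,
\]
and $\|PF\|_2^2\le C\int|x|^{3-2\kappa}\min(1,|wx|^{-8})\,\d x\le Cw^{2\kappa-4}$.
\end{proof}

\section{Exponential Sums}\label{sect:sums}

We write $\|\phi\|_J$ for the supremum of $|\phi|$ on an interval $J$. The first lemma is a version of Tur\'an's inequality, and its proof is his interpolation argument \cite{Turan}.

\begin{lmm}\label{lmm:turan}
Let $m\ge2$ and $\prod_{l=1}^m(\d/\d u-s_l)\phi=0$, where all $s_l\in[-5,0]$. Let $J=[u_0,u_0+T]$ with $1\le T\le10m$, and suppose that $\|\phi\|_J\le1$. Then
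\begin{itemize}
\item[(i)] $|\phi(z)|\le(Cm/T)^m\e^{20|z-u_0|}$ for all complex $z$;
\item[(ii)] $|\phi(z)|\le\exp\big(Cm\sqrt{\dist(z,J)/T}\big)$ if $\dist(z,J)\le T$;
\item[(iii)] $|\phi'(z)|\le Cm^2$ if $\dist(z,J)\le m^{-2}$.
\end{itemize}
\end{lmm}
\begin{proof}
Put $h=\min(T/m,1/20)$, so that $h\ge T/(200m)$. On the solution space of the differential equation, the shift $\cS$ by $h$ has the eigenvalues $w_l=\e^{s_lh}\in[1-5h,1]$. With $\zeta=(z-u_0)/h$ we have $\phi(z)=(\cS^\zeta\phi)(u_0)$. By Newton's interpolation formula,
\[
\phi(z)=\sum_{i=0}^{m-1}\beta_i\,\Big(\prod_{l=1}^i(\cS-w_l)\phi\Big)(u_0),
\]
where $\beta_i$ is the divided difference of $w^\zeta$ at $w_1,\ldots,w_{i+1}$. The factor after $\beta_i$ is at most $2^i$ in modulus. For $10h\le\delta\le\frac12$, Cauchy's formula on $|w-1|=\delta$ gives $|\beta_i|\le2(2/\delta)^i\e^{2\delta|\zeta|}$. Therefore
\[
|\phi(z)|\le2m(4/\delta)^m\e^{2\delta|z-u_0|/h}.
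\]
The choice $\delta=10h$ proves (i).

The choice $\delta=\frac12$ gives $|\phi(z)|\le C^m$ for $\dist(z,J)\le2T$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. The filled ellipse $\{\mathcal G\le\log7\}$ contains the $T$-neighbourhood of $J$ and lies in its $2T$-neighbourhood. In this ellipse the maximum principle gives $\log|\phi|\le Cm\,\mathcal G$. Since $\mathcal G(z)\le C\sqrt{\dist(z,J)/T}$, we get (ii). Cauchy's estimate on a disc of radius $m^{-2}$ then gives (iii).
\end{proof}

Let $\cE$ be the span of $\e^{-\mu_ku}$ and $u\e^{-\mu_ku}$, $1\le k\le n$. For $g\in\cE$, let $\|g\|_2$ be the norm in $L^2(0,\infty)$, and let $\hat g(s)=\int_0^\infty g(u)\e^{-su}\,\d u$. We use the Blaschke product
\[
B(s)=\prod_{k=1}^n\Big(\frac{\mu_k-s}{\mu_k+s}\Big)^2,
\]
for which $\tau=-B'(0)$, and the identity
\begin{equation}\label{eq:artanh}
\log\Big|\frac{\mu-s}{\mu+s}\Big|=-\artanh\frac{2\mu\Re s}{\mu^2+|s|^2},\qquad\mu>0.
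\end{equation}

\begin{lmm}\label{lmm:delay}
Let $g\in\cE$. Then
\begin{itemize}
\item[(i)] $|g(u)|\le Cn\exp\big(Cn\eta^3-\eta(u-\tau)\big)\|g\|_2$ for $u\ge0$ and $0\le\eta\le\frac14$;
\item[(ii)] $\|g\|_2\le C\sqrt n\,\|g\|_{[0,10n]}$;
\item[(iii)] $\hat g/B$ and its derivative are bounded by $C\|g\|_2$ on $\Re s\le-\frac12$.
\end{itemize}
\end{lmm}
\begin{proof}
The rational function $\hat g/B$ vanishes at infinity and has poles only at the points $\mu_k$. So it lies in the Hardy space $H^2$ of the left half-plane. It has the same boundary modulus as $\hat g$, and (iii) follows.

By Plancherel's theorem and \eqref{eq:artanh},
\[
\|\e^{\eta u}g\|_2\le\sup_{\Re s=-\eta}|B(s)|\,\|g\|_2=\prod_k\Big(\frac{\mu_k+\eta}{\mu_k-\eta}\Big)^2\|g\|_2 .
\]
The product is at most $\exp(\eta\tau+Cn\eta^3)$. Lemma \ref{lmm:turan}(iii) implies that $\|g\|_{[u,u+1]}\le Cn\|g\|_{L^2(u,u+1)}$, and (i) follows. For $\eta=\frac14$ the product is at most $9^n$. Hence $\|g\|_{L^2(10n,\infty)}\le(9\e^{-5/2})^n\|g\|_2\le\frac34\|g\|_2$, which gives (ii).
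\end{proof}

\section{Fisher Information}\label{sect:information}

To a direction $v$ we attach
\[
g(u)=\e^{(2-\kappa)u}p''(\e^u)\in\cE,\qquad
[v]=|v_\lambda|+|d_1|+|r''(1)|+\|g\|_2 .
\]
We shall show that $[v]$ and $\|v\|$ agree up to a factor $E_n$. The difficulty is that a large $g$ might be hidden by the sampling, or cancelled by a change of the drift. The next lemma limits both effects.

\begin{lmm}\label{lmm:recovery}
Let $18\log n\le T\le11n$ and $L\ge2\e^T$. Then
\[
|v_\lambda|+|d_1|+|r''(1)|+\|g\|_{[0,T-1]}\le\exp\Big(Cn\sqrt{\frac{\log n}{T}}\Big)\|v\|_L .
\]
\end{lmm}
\begin{proof}
By homogeneity we may assume $\|v\|_L\le1$. Write $X$ for a factor of the form $\exp(Cn\sqrt{\log n/T})$. Such a factor absorbs powers of $n$. Lemma \ref{lmm:lags}(iii) with $w=1$ gives $|d_1|+|d_2|+|d_3|\le C$. By \eqref{eq:ode},
\[
y:=\cL r''=p''-2\lambda v_\lambda\rho'',\qquad q:=\cL y=\cL p''-2\lambda v_\lambda\gamma''.
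\]
The function $Q(u)=\e^{(2-\kappa)u}q(\e^u)$ is an exponential sum with the double exponents $-\mu_k$ and $-\mu_k-2$. Put $J=[8\log n,T]$ and $a=\|Q\|_J$.

\emph{Step 1: bounds in terms of $a$.} We apply Lemma \ref{lmm:turan}(ii) and (i) with $m=4n$, noting that $|J|\ge T/2\ge9\log n$. For $0\le\arg t\le\pi$ this gives
\begin{equation}\label{eq:q}
\begin{aligned}
|q(t)|&\le Xa|t|^{\kappa-2}, &&1\le|t|\le\e^T,\\
|q(t)|&\le\e^{n^2}a|t|^{19}, &&|t|\ge1.
\end{aligned}
\end{equation}
The kernel $K(t)=(1+\lambda|t|)\e^{-\lambda|t|}/(4\lambda^3)$ is a fundamental solution of $\cL^2$, and $\int_\R K=\lambda^{-4}$. Since $r''$ is bounded,
\begin{equation}\label{eq:r2}
r''(t)=(c_0+c_1t)\e^{-\lambda t}+\int_1^\infty K(t-t')q(t')\,\d t',\qquad t\ge1 .
\end{equation}
For $t\le\e^{T-1}$ the integral is at most $Xat^{\kappa-2}$ in modulus, by \eqref{eq:q}. Indeed, the range $t'>\e^T$ contributes at most $Ca\exp(n^2-c\e^T)$, and $\e^T\ge n^{18}$. The contribution of the first term of \eqref{eq:r2} to $(d_2,d_3)$ is an invertible linear function of $(c_0,c_1)$, depending only on $\lambda$. Hence $|c_0|+|c_1|\le C+Xa$.

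\emph{Step 2: a bound on $a$.} Choose $t_*\in[n^8,\e^T]$ with $|q(t_*)|=at_*^{\kappa-2}$. Let $w=\lfloor t_*/n^3\rfloor$, so that $w\ge\max(n^5,\sqrt{t_*})$. By Lemma \ref{lmm:turan}(iii),
\[
|q(t)-q(t_*)|\le Cn^{-1}at_*^{\kappa-2},\qquad|t-t_*|\le4w .
\]
Let $|t-t_*|\le3w$. In \eqref{eq:r2}, the first term and the range $|t'-t|>w$ together contribute at most $C(1+a)\e^{n^2}t_*^{19}\e^{-cw}$. Consequently
\[
|r''(t)-\lambda^{-4}q(t_*)|\le Cn^{-1}(1+a)t_*^{\kappa-2}.
\]
For $t_0=\lfloor t_*\rfloor$, the sum in Lemma \ref{lmm:lags}(iii) is an average of such values of $r''$. Thus
\[
\lambda^{-4}a\le C(t_*/w)^{2-\kappa}+Cn^{-1}(1+a),
\]
and $a\le Cn^8$ for large $n$.

Applying $\cL$ to \eqref{eq:r2} gives
\[
y(t)=2\lambda c_1\e^{-\lambda t}+\frac1{2\lambda}\int_1^\infty\e^{-\lambda|t-t'|}q(t')\,\d t' .
\]
As in Step 1, we conclude that
\begin{equation}\label{eq:y}
|r''(1)|+|y'(1)|\le X,\qquad|y(t)|\le Xt^{\kappa-2}\quad(1\le t\le\e^{T-1}).
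\end{equation}

\emph{Step 3: the drift.} Let the path $\mathcal H$ run from $1$ to $-1$ along the upper unit semicircle, and then to $-\infty$ along the real axis. Define
\[
\cJ(z)=\e^\lambda\big(\lambda z(1)-z'(1)\big)+\int_{\mathcal H}\e^{\lambda t}\cL z(t)\,\d t .
\]
By \eqref{eq:q} and \eqref{eq:y}, $|\cJ(y)|\le X$. The integrand is the derivative of $\e^{\lambda t}(\lambda z-z')$, so $\cJ(p'')=\cJ(\gamma)=0$. Since $\rho''=\lambda^2\rho-\gamma$, it follows that
\[
\cJ(y)=-2\lambda^3v_\lambda\cJ(\rho).
\]
For $H>\frac12$ we have $R_H'(0+)=0$, and we can move the starting point from $1$ to $0$:
\[
\cJ(R_H)=\lambda R_H(0)+\int_0^{\e^{\ii\pi}\infty}\frac{\e^{\lambda t}t^{2H-2}}{2\Gamma(2H-1)}\,\d t=\frac{\lambda^{1-2H}}2\big(1-\e^{2\pi\ii H}\big).
\]
The two outer expressions are entire in $H$, so they agree for all $H$. Hence
\[
\Re\cJ(\rho)=\sum_k\sigma_k^2\Gamma(2H_k+1)\lambda^{1-2H_k}\sin^2(\pi H_k)\ge c,
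\]
and $|v_\lambda|\le X$. Finally $p''=y+2\lambda v_\lambda\rho''$, so \eqref{eq:y} and \eqref{eq:rho2} give $\|g\|_{[0,T-1]}\le X$.
\end{proof}

\begin{thm}\label{thm:norm}
Assume \eqref{eq:A} and $n\ge n_0$, with the normalization of Section \ref{sect:efficiency}. Then $E_n^{-1}[v]\le\|v\|\le E_n[v]$ for every $v$. Moreover, for all integers $t\ge1$ and $0\le\eta\le\frac14$,
\begin{equation}\label{eq:d}
|d_t|\le Cn\,\e^{Cn\eta^3}(\e^\tau/t)^\eta\,t^{\kappa-2}\,[v].
\end{equation}
\end{thm}
\begin{proof}
The bound $[v]\le E_n\|v\|$ follows from Lemma \ref{lmm:recovery} with $T=11n$ and a large $L$, together with Lemma \ref{lmm:delay}(ii).

By Lemma \ref{lmm:delay}(i) and \eqref{eq:rho2}, the function $\cL r''=p''-2\lambda v_\lambda\rho''$ is bounded on $[1,\infty)$ by the right side of \eqref{eq:d}. By \eqref{eq:transfer}, so is $r''$. This proves \eqref{eq:d} for $t\ge2$, and the case $t=1$ holds by the definition of $[v]$. Inserting \eqref{eq:d} with $\eta=1/n$ in Lemma \ref{lmm:lags}(i) gives $\|v\|\le E_n[v]$.
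\end{proof}

\begin{rem}\label{rem:definite}
If $\|v\|=0$, then $v_\lambda=0$ and $p''=0$. The polynomial $H(2H-1)(2H-2)(2H-3)$ has only one zero in $(0,1)$, a simple one at $\frac12$. So the only coordinate of $v$ that can be nonzero is the volatility of a component with $H_k=\frac12$. It vanishes too, because $r(0)=0$.
\end{rem}

\section{Short Filters}\label{sect:short}

We construct badly estimated directions by residues. Put $H(s)=(s+\kappa+2)/2$, so that $H(-\mu_k)=H_k$. To a direction $v$ we attach
\[
Y_v(s)=\sum_{k=1}^n\bigg(\frac{\p_v\big(\sigma_k^2\Gamma(2H_k+1)\big)}{s+\mu_k}+\frac{2\sigma_k^2\Gamma(2H_k+1)\,v_{H_k}}{(s+\mu_k)^2}\bigg).
\]
Let $\iota_j(v)\in\R^2$ consist of the value and the derivative of $Y_v/B$ at $-\mu_j$. As $1/B$ has a double zero there, $\iota_j(v)$ is an invertible linear function of $(v_{H_j},v_{\sigma_j})$.

Let $W$ be analytic near the points $-\mu_k$ and real on the real axis. We denote by $v[W]$ the unique direction with $v_\lambda=0$ for which $Y_v$ has the same principal parts as $BW$ at these points. Then $\iota_j(v[W])=(W(-\mu_j),W'(-\mu_j))$.

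Suppose that a simple contour $\cC$ surrounds the points $-\mu_k$, and that $BW$ has no other singularity on or inside $\cC$. For $v=v[W]$, the residue theorem gives
\begin{align}
r(t)&=\frac1{2\pi\ii}\oint_\cC B(s)W(s)R_{H(s)}(t)\,\d s,&&t\ge0,\label{eq:rC}\\
p(t)&=\frac1{2\pi\ii}\oint_\cC\frac{B(s)W(s)}{2\Gamma(s+\kappa+1)}\,t^{s+\kappa}\,\d s,&&t>0.\label{eq:pC}
\end{align}
Differentiating twice, we see that $\hat g$ is the sum of the principal parts at the points $-\mu_k$ of
\[
G(s)=\frac{B(s)W(s)}{2\Gamma(s+\kappa-1)}.
\]
Hence, for every $s_0>0$ inside $\cC$,
\begin{equation}\label{eq:cauchy}
\Big|G(s_0)-\frac1{2\pi\ii}\oint_\cC\frac{G(s)}{s-s_0}\,\d s\Big|=|\hat g(s_0)|\le\frac{\|g\|_2}{\sqrt{2s_0}}\le\frac{E_n\|v\|}{\sqrt{s_0}} .
\end{equation}

We also need a growth bound. For $\varrho\ge4$, Stirling's formula and the reflection formula give $|1/\Gamma(z)|\le\e^{C\varrho\log\varrho}$ on $|z|\le10\varrho$. Let $|s|\le\varrho$. This bound controls the terms $j\le3\varrho$ of \eqref{eq:R}, and of its derivative, at $t=1$. The later terms have successive ratios $O(j^{-2})$. Therefore
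\begin{equation}\label{eq:growth}
|R_{H(s)}(0)|+|R_{H(s)}(1)|+|R_{H(s)}'(1)|+\frac1{|\Gamma(s+\kappa\pm1)|}\le\e^{C\varrho\log\varrho}.
\end{equation}

\begin{lmm}\label{lmm:single}
Let $H_j\ne\frac12$. Let $W_0$ be as above, with $W_0(-\mu_j)\ne0$ and $|W_0'(-\mu_j)|\le Cn|W_0(-\mu_j)|$, and put $W_1(s)=(s+\mu_j)W_0(s)$. If $\|v[W_i]\|_L\le\varepsilon$ for $i=0,1$, then every $\ell$ belonging to component $j$ satisfies
\[
\eff_L(\ell)\le\frac{E_n\,\varepsilon^2}{|2H_j-1|^4\,W_0(-\mu_j)^2}.
\]
\end{lmm}
\begin{proof}
After scaling, $\ell'v=\xi'\iota_j(v)$ for a unit vector $\xi\in\R^2$. The function $p$ does not involve $v_\lambda$. So for every $v$, the function $Y_v-2\Gamma(s+\kappa-1)\hat g$ is analytic at $-\mu_j$. There $s+\kappa-1=2H_j-3$, and both $\Gamma$ and $\Gamma'$ are bounded by $C|2H_j-1|^{-2}$. Lemma \ref{lmm:delay}(iii) and Theorem \ref{thm:norm} give
\begin{equation}\label{eq:jet}
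|\iota_j(v)|\le E_n|2H_j-1|^{-2}\|v\|,
\end{equation}
and so $\cV(\ell)\le E_n|2H_j-1|^{-4}$.

On the other hand, the two vectors $\iota_j(v[W_i])$ are $(W_0,W_0')$ and $(0,W_0)$, evaluated at $-\mu_j$. For one of them $|\xi'\iota_j|\ge c|W_0(-\mu_j)|/n$. Hence $\cV_L(\ell)\ge cW_0(-\mu_j)^2/(n\varepsilon)^2$.
\end{proof}

\begin{thm}\label{thm:short}
Assume \eqref{eq:A} and $n\ge n_0$.
\begin{itemize}
\item[(i)] Let $2n+1\le L\le\e^n$. Then
\[
\eff_L\le\Big(\frac{C\log L}{n}\Big)^{4n}.
\]
If $\ell$ belongs to a component $j$ with $H_j\ne\frac12$, then
\[
\eff_L(\ell)\le|2H_j-1|^{-4}\Big(\frac{C\log L}{n}\Big)^{4n}.
\]
\item[(ii)] Let $n^{20}\le L\le\e^n$. Then, for every $\ell\ne0$,
\[
\eff_L(\ell)\ge\eff_L\ge\Big(\frac{c\log L}{n}\Big)^{4n}.
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) Put $\varrho=n/\log L$. Efficiencies are at most $1$, so we may assume that $\varrho$ exceeds a large constant. Note that $\varrho\log\varrho\le n$ and $L^\varrho=\e^n$. Take
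\[
W_0(s)=\prod_k(\mu_k-s)^{-2},\qquad\text{so that}\qquad B(s)W_0(s)=\prod_k(\mu_k+s)^{-2},
\]
and let $\cC$ be the circle $|s|=\varrho$. On it $|BW_i|\le2\varrho(2/\varrho)^{2n}$ for $i=0,1$. By \eqref{eq:rC}, \eqref{eq:pC} and \eqref{eq:growth}, the directions $v[W_i]$ satisfy
\[
|r(0)|+|r(1)|\le(C/\varrho)^{2n},\qquad|p(t)|\le(C/\varrho)^{2n}t^{\varrho+1}\quad(t\ge1).
\]
Here $\cL r=p$, so \eqref{eq:transfer} gives $|r(t)|\le(C/\varrho)^{2n}$ for $1\le t\le L$. Since $L\le\e^n$, Lemma \ref{lmm:lags}(ii) yields
\begin{equation}\label{eq:small}
\|v[W_i]\|_L\le(C/\varrho)^{2n}.
\end{equation}
At $-\mu_j$ we have $W_0\ge5^{-2n}$ and $|W_0'/W_0|\le2n$. So Lemma \ref{lmm:single} gives the bound on $\eff_L(\ell)$.

For $\eff_L$ we use \eqref{eq:cauchy} with $W=W_0$ and $s_0=2$. We have $G(2)\ge c\,5^{-2n}$. The integral term is at most $(C/\varrho)^{2n}\le G(2)/2$ in modulus. Hence $\|v[W_0]\|\ge c^n$, and \eqref{eq:small} gives the claim.

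(ii) Let $\|v\|_L\le1$ and $T=\log(L/2)$. By Lemma \ref{lmm:recovery},
\[
|v_\lambda|+|d_1|+|r''(1)|+\|g\|_{[0,T-1]}\le C^n .
\]
Lemma \ref{lmm:turan}(i) with $m=2n$ gives $\|g\|_{[0,10n]}\le(Cn/T)^{2n}$. By Lemma \ref{lmm:delay}(ii) and Theorem \ref{thm:norm}, $\|v\|\le E_n[v]\le(Cn/T)^{2n}$.
\end{proof}

\section{The Cutoff}\label{sect:cutoff}

We now locate the filter length at which the loss disappears.

\begin{thm}\label{thm:cutoff}
Assume \eqref{eq:A} and $n\ge n_0$. Let $\tau$ be given by \eqref{eq:tau}, and suppose that $\Delta=|\log L-\tau|$ lies in $[\sqrt n,n]$.
\begin{itemize}
\item[(i)] Let $\log L=\tau-\Delta$. Then
\[
\eff_L\le\exp\big(C\sqrt{n\log n}-c\Delta^{3/2}n^{-1/2}\big).
\]
If $\ell$ belongs to a component $j$ with $H_j\ne\frac12$, then
\[
\eff_L(\ell)\le|2H_j-1|^{-4}\exp\big(C\sqrt{n\log n}-c\Delta^2n^{-1}\big).
\]
\item[(ii)] Let $\log L=\tau+\Delta$. Then, for every $\ell\ne0$,
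\[
\eff_L(\ell)\ge\eff_L\ge1-\exp\big(C\sqrt{n\log n}-c\Delta^{3/2}n^{-1/2}\big).
\]
\end{itemize}
\end{thm}
\begin{proof}[Proof of (i)]
Near $s=0$ the function $B(s)$ behaves like the delay $\e^{-\tau s}$. We choose a multiplier that is large only there. Put
\begin{gather*}
\omega=\frac1{24}\sqrt{\frac\Delta n},\qquad M=\frac{\Delta\omega}{100},\qquad
\nu=\Big\lfloor\sqrt{\frac n{\log n}}\Big\rfloor,\qquad\varrho=\nu+\kappa+\frac12,\\
h(z)=\frac1{1-z}+\frac2{(1-z)^2},\qquad Z(s)=\prod_{i=1}^\nu\frac{\kappa+i+s}{\kappa+i-s},\\
W_0(s)=2\Gamma(s+\kappa+1)\,Z(s)\,\e^{Mh(s/\omega)}.
\end{gather*}
The zeros of $Z$ cancel the first $\nu$ poles of the gamma function. So $W_0$ is analytic in the strip $-\varrho-\frac12<\Re s<\omega$. Let $\cC$ be the boundary of
\[
\{|s|\le\varrho,\ \Re s\le0\}\cup\{0\le\Re s\le\omega/2,\ |\Im s|\le2\omega\}.
\]
On $\cC$ the point $s+\kappa+1$ has real part at most $2$ and distance at least $\frac12$ from the poles of $\Gamma$. Thus $|\Gamma(s+\kappa+1)|\le C$ on $\cC$.

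\emph{Step 1.} We claim that
\begin{equation}\label{eq:contour}
\big|B(s)Z(s)\e^{Mh(s/\omega)}\big|\,L^{\max(\Re s,0)}\le E_n,\qquad s\in\cC .
\end{equation}
On the semicircle we have $|Z|\le1$, $|B|\le\e^{Cn/\varrho}$ and $M|h(s/\omega)|\le Cn/\varrho$, which suffices. On the two segments of the imaginary axis we have $|BZ|=1$ and
\begin{equation}\label{eq:h}
\Re h(\ii y)=\frac{3-y^2}{(1+y^2)^2}\le0,\qquad|y|\ge2 .
\end{equation}
It remains to treat three sides of the rectangle. There $\eta=\Re s\ge0$ and $|s|^2\le17\omega^2/4$. By \eqref{eq:artanh},
\[
\log|B(s)|\le-\sum_k\frac{4\eta}{\mu_k}\Big(1-\frac{|s|^2}{\mu_k^2}\Big)\le-\eta\big(\tau-32n|s|^2\big)\le-\eta\Big(\tau-\frac\Delta4\Big),
\]
and $\log|Z(s)|\le C\eta\log n\le\eta\Delta/4$. Hence $\log(|BZ|L^\eta)\le-\eta\Delta/2$.

For $0\le\Re z\le\frac12$ we have $|h(z)|\le10$ and $|h'(z)|\le36$. On the horizontal sides, \eqref{eq:h} therefore gives $M\Re h(s/\omega)\le36M\eta/\omega\le\eta\Delta/2$. On the vertical side $\eta=\omega/2$, and $M\Re h(s/\omega)\le10M\le\eta\Delta/2$. This proves \eqref{eq:contour}.

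\emph{Step 2.} Let $v$ be $v[W_0]$ or $v[W_1]$, where $W_1=(s+\mu_j)W_0$. By \eqref{eq:pC} and \eqref{eq:contour},
\[
|p^{(i)}(t)|\le E_nt^{\kappa-i}\big(1+(t/L)^{1/4}\big),\qquad t\ge1,\quad i=0,1,2 .
\]
By \eqref{eq:rC}, \eqref{eq:growth} and \eqref{eq:contour}, the numbers $r(0)$, $r(1)$ and $r'(1)$ are bounded by $E_n$. So is $r''(1)=\lambda^2r(1)-p(1)$. Since $\cL r^{(i)}=p^{(i)}$, \eqref{eq:transfer} gives
\[
|r^{(i)}(t)|\le E_nt^{\kappa-i},\qquad1\le t\le L,\quad i=0,1,2 .
\]
As $\log L\le8n$, Lemma \ref{lmm:lags}(ii) now yields $\|v\|_L\le E_n$.

\emph{Step 3.} We have
\[
\Gamma(s+\kappa+1)Z(s)=\Gamma(\kappa+1-s)\,\frac{\Gamma(\kappa+\nu+1+s)}{\Gamma(\kappa+\nu+1-s)}.
\]
At $s=-\mu_j$ this is at least $c\nu^{-5}$, and its logarithmic derivative is $O(\log\nu)$. Also $h(-\mu_j/\omega)\ge\omega/3$ and $|h'(-\mu_j/\omega)|\le C\omega^2$. Hence
\[
W_0(-\mu_j)\ge E_n^{-1}\e^{M\omega/3},\qquad|W_0'(-\mu_j)|\le CnW_0(-\mu_j).
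\]
Since $M\omega=c\Delta^2/n$, Lemma \ref{lmm:single} gives the bound on $\eff_L(\ell)$.

For $\eff_L$ we use \eqref{eq:cauchy} with $W=W_0$, so that
\[
G(s)=(s+\kappa)(s+\kappa-1)B(s)Z(s)\e^{Mh(s/\omega)}.
\]
Choose $s_0\in\{1/n,2/n\}$ with $|s_0+\kappa|\ge1/(2n)$. Then $B(s_0)\ge c$, $Z(s_0)\ge1$ and $h(s_0/\omega)\ge3$, so $|G(s_0)|\ge c\,\e^{3M}/n$. The distance from $s_0$ to $\cC$ is at least $\omega/4$. By \eqref{eq:contour}, the integral term in \eqref{eq:cauchy} is therefore at most $E_n$ in modulus.

If its modulus is at most $|G(s_0)|/2$, then $\|v[W_0]\|\ge\e^{3M}/E_n$, and Step 2 gives $\eff_L\le E_n\e^{-6M}$. Otherwise $\e^{3M}\le E_n$, and the same bound follows from $\eff_L\le1$. Since $M=\Delta^{3/2}/(2400\sqrt n)$, this proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\|v\|=1$. Then $1-\|v\|_L^2$ is the squared distance from $S/F$ to $F\cP_L$. We bound it in three steps, with
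\[
L_1=\lceil\e^{\tau+\Delta/2}\rceil,\qquad\delta=\e^{-\tau-3\Delta/4},\qquad L_1\le\delta^{-1}\le L .
\]
By Theorem \ref{thm:norm}, the bound \eqref{eq:d} holds with $E_n$ in place of $[v]$.

\emph{Step 1: removing the long lags.} Let $2\pi S_1=\sum_{t\le L_1}d_t\Phi_t$. By \eqref{eq:d} and Lemma \ref{lmm:lags}(i),
\[
\|(S-S_1)/F\|_2\le E_n\eta^{-1}\exp(Cn\eta^3-\eta\Delta/2).
\]
Take $\eta$ to be a small constant times $\sqrt{\Delta/n}$. The right side is then at most $E_n\exp(-c\Delta^{3/2}n^{-1/2})$.

\emph{Step 2: removing the lowest frequencies.} Let $\chi$ be a fixed smooth even function with $0\le\chi\le1$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $S_2(x)=\chi(x/\delta)S_1(x)$. By \eqref{eq:d} with $\eta=0$, we have $|S_1|\le E_nL_1^{\kappa+1}$. So \eqref{eq:F} gives
\[
\|(S_1-S_2)/F\|_2\le E_n(L_1\delta)^{\kappa+1}\le E_n\e^{-\Delta/8}.
\]

\emph{Step 3: polynomial approximation.} Put
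\[
\tilde F=(2-2\cos x)F,\qquad\tilde S=(2-2\cos x)S_1=\frac1\pi\sum_{t\le L_1}d_t(1-\cos tx).
\]
From $|d_t|\le E_nt^{\kappa-2}$ we get $|\tilde S(x)|\le E_n|x|^{1-\kappa}$. For $|x|\ge\delta$ and $t\le\delta^{-1}$ we have $t|\sin tx|\le\delta^{-1}\min(1,t^2x^2)$. Thus $|\tilde S'(x)|\le E_n\delta^{-1}|x|^{1-\kappa}$ for $|x|\ge\delta$.

The function $\psi(x)=\chi(x/\delta)\tilde S(x)/\tilde F(x)^2$ extends to a smooth, even, $2\pi$-periodic function, and $\tilde F\psi=S_2/F$. By \eqref{eq:F},
\[
|\psi'(x)|\le E_n\delta^{-1}(\delta+|x|)^{\kappa-2},\qquad|x|\le\pi .
\]
Consequently, for $|x|,|y|\le\pi$,
\[
|\psi(x-y)-\psi(x)|\le E_n\frac{|y|}\delta\Big(1+\frac{|y|}\delta\Big)^{5/2}(\delta+|x|)^{\kappa-2}.
\]
Let $\cK$ be the Jackson kernel $\Phi_{\lfloor L/3\rfloor}^3$, normalized to have integral $1$. Its degree is less than $L$, and $\cK(y)\le CL(1+L|y|)^{-6}$. Since $L\delta=\e^{\Delta/4}\ge1$,
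\[
|\cK*\psi(x)-\psi(x)|\le E_n\e^{-\Delta/4}(\delta+|x|)^{\kappa-2}.
\]
The polynomial $P=(2-2\cos x)(\cK*\psi)$ belongs to $\cP_L^\circ$. As $\tilde F\le C|x|^{3/2-\kappa}$ and $\log(1/\delta)\le9n$,
\[
\|PF-S_2/F\|_2\le E_n\e^{-\Delta/4}\big\|(\delta+|x|)^{-1/2}\big\|_2\le E_n\e^{-\Delta/4}.
\]
Adding the three errors and using $\Delta\ge\Delta^{3/2}n^{-1/2}$ proves (ii).
\end{proof}

\begin{crl}\label{crl:cutoff}
Assume \eqref{eq:A} and $n\ge n_0$, and let $\e^{-\sqrt n}\le\varepsilon\le1-\e^{-\sqrt n}$. The smallest $L$ with $\eff_L\ge\varepsilon$ satisfies
\[
|\log L-\tau|\le Cn^{2/3}(\log n)^{1/3}.
\]
If $\ell$ belongs to a component $j$ with $|2H_j-1|\ge\e^{-\sqrt n}$, then the smallest $L$ with $\eff_L(\ell)\ge\varepsilon$ satisfies
\[
|\log L-\tau|\le Cn^{3/4}(\log n)^{1/4}.
\]
\end{crl}
\begin{proof}
The efficiencies are nondecreasing in $L$. Apply Theorem \ref{thm:cutoff} with $\Delta$ a large multiple of $n^{2/3}(\log n)^{1/3}$ for the first claim, and of $n^{3/4}(\log n)^{1/4}$ for the second.
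\end{proof}

\begin{rem}
The location $\tau$ does not depend on the drift, the step or the volatilities. We do not claim that the widths of the two windows are optimal. For $L<n^{20}$ we have proved only upper bounds on the efficiency. We also make no claim about the sample size needed for the limiting covariance to be accurate.
\end{rem}

\section{Example}\label{sect:example}

The simulation in \cite{AS24} uses the Hurst indices $0.3$, $0.5$ and $0.7$. Consider $n$ equally spaced indices from $0.3$ to $0.7$, with equal volatilities. Then
\[
\tau=\frac n{0.4}\int_0^{0.4}\frac{8\,\d x}{1+4x}+O(1)=5n\log2.6+O(1).
\]
By Corollary \ref{crl:cutoff} and Remark \ref{rem:attained}, filters of length $(2.6^5+o(1))^n$ are necessary and sufficient for any fixed efficiency in $(0,1)$. Here $2.6^5\approx118.8$.

In this example the loss from short filters is much larger than the difficulty of the problem itself. Let $|2H_j-1|\ge\e^{-\sqrt n}$, which for large $n$ excludes at most one component. The coordinate $v_{H_j}$ equals the first entry of $\iota_j(v)$ multiplied by
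\[
\frac{2\mu_j^2}{\sigma_j^2\Gamma(2H_j+1)}\prod_{k\ne j}\Big(\frac{\mu_k+\mu_j}{\mu_k-\mu_j}\Big)^2 .
\]
This number lies between $c$ and $C^n$, because
\[
\prod_{k\ne j}|\mu_k-\mu_j|=\Big(\frac{0.8}{n-1}\Big)^{n-1}(j-1)!\,(n-j)!\ge c^n .
\]
By \eqref{eq:jet}, the Cram\'er--Rao bound for $H_j$ is therefore at most $C^n$. By \eqref{eq:small} and Lemma \ref{lmm:gmm}, every GMM covariance of span $L=2n+1$ gives $H_j$ a variance of at least $(cn/\log n)^{4n}$. Our constants are not explicit, so these bounds give no numerical value for $n=3$.

\begin{thebibliography}{99}

\bibitem{AM} A. Al-Harby and E. Mliki, \emph{Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices}, arXiv:2609.16976 (2026).

\bibitem{BBE} A. Balanov, T. Bendory and D. Edidin, \emph{The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models}, arXiv:2605.30095 (2026).

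\bibitem{BV} L. A. Barboza and F. G. Viens, \emph{Parameter estimation of Gaussian stationary processes using the generalized method of moments}, Electron. J. Stat., 11 (2017), pp.~401--439.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, \emph{Fractional Ornstein--Uhlenbeck processes}, Electron. J. Probab., 8 (2003), no.~3.

\bibitem{CDM} C. H. Chong, T. Delerue and F. Mies, \emph{Rate-optimal estimation of mixed semimartingales}, arXiv:2207.10464 (2022).

\bibitem{Dahlhaus} R. Dahlhaus, \emph{Efficient parameter estimation for self-similar processes}, Ann. Statist., 17 (1989), pp.~1749--1766.

\bibitem{Erdelyi} T. Erd\'elyi, \emph{Inequalities for exponential sums}, arXiv:1602.02315 (2016).

\bibitem{Hansen} L. P. Hansen, \emph{Large sample properties of generalized method of moments estimators}, Econometrica, 50 (1982), pp.~1029--1054.

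\bibitem{KT} Y. Kakizawa and M. Taniguchi, \emph{Asymptotic efficiency of the sample covariances in a Gaussian stationary process}, J. Time Ser. Anal., 15 (1994), pp.~303--311.

\bibitem{Langevin} P. Langevin, \emph{Sur la th\'eorie du mouvement brownien}, C. R. Acad. Sci. Paris, 146 (1908), pp.~530--533.

\bibitem{AS23} H. Maleki Almani and T. Sottinen, \emph{Multi-mixed fractional Brownian motions and Ornstein--Uhlenbeck processes}, Mod. Stoch. Theory Appl., 10 (2023), pp.~343--366.

\bibitem{AS24} H. Maleki Almani and T. Sottinen, \emph{Parameter estimation for multi-mixed fractional Ornstein--Uhlenbeck processes by generalized method of moments}, arXiv:2401.05114 (2024).

\bibitem{MS} H. N. Mhaskar and E. B. Saff, \emph{Where does the sup norm of a weighted polynomial live?}, Constr. Approx., 1 (1985), pp.~71--91.

\bibitem{PF} B. Porat and B. Friedlander, \emph{Bounds on the accuracy of Gaussian ARMA parameter estimation methods based on sample covariances}, IEEE Trans. Automat. Control, 31 (1986), pp.~579--582.

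\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang, \emph{Optimal estimation for general Gaussian processes}, arXiv:2509.04987 (2025).

\bibitem{Turan} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley, 1984.

\bibitem{UO} G. E. Uhlenbeck and L. S. Ornstein, \emph{On the theory of the Brownian motion}, Phys. Rev., 36 (1930), pp.~823--841.

\end{thebibliography}

\end{document}
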